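# On the length of rules needed to validate Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos and Dinh showed that every consistent set of test cases over $N$ random variables is satisfied by some Bayesian Knowledge Base (BKB). Their construction uses rules that mention all the other $N-1$ variables. We determine, up to a constant factor, how many test cases it takes to make rules of linear length unavoidable. Our BKBs may be cyclic and incomplete, but may not introduce new variables. First, for $N\ge4$ and $2\le q\le N$, we give at most $N^3/6+q^2N^2$ consistent test cases on $q$-valued variables that force a rule of length at least $(1-1/q)(N-1)$. For $q=N$, the length $N-1$ therefore cannot be reduced at all. Second, any $n$ consistent test cases are satisfied by a BKB, built from scratch, whose rules have length $O(N^{2/3}n^{1/9})$. Thus, over domains with at most $N$ variables, rules of length $o(N)$ always suffice if and only if $n=o(N^3)$.

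*Keywords:* Bayesian knowledge-bases; Knowledge validation; Rule length; Cyclic dependencies; Lower bounds

## 1. Introduction

A knowledge base is validated against test cases supplied by experts, and is corrected when it fails them. For Bayesian Knowledge Bases [9], which consist of weighted "if–then" rules, the gentlest correction changes only the weights. Santos and Dinh [7] explained why this can fail: the test cases may impose contradictory inequalities on the weights, a situation known as *thrashing*. The rules themselves must then change.

They also characterized the satisfiable test case sets, which they call *consistent*, and gave a structural modification that removes thrashing under a condition on the initial BKB [7, Lemma 5.2 and Theorem 5.3]. Each rule that this modification adds or extends is conditioned on all the other $N-1$ variables. Such a rule describes one complete state of the world, so it has neither the generality nor the readability for which rules are valued. We ask whether shorter rules could do the same job.

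For Bayesian Networks there is a familiar obstacle. Some variable has no children, and every variable that interacts with it must be its parent. Quadratically many test cases can demand all pairwise interactions. This argument fails for BKBs, where the direction of a dependency may change from state to state and some states may have no inference at all. In fact, we show that quadratically many test cases never force rules of linear length.

The true threshold is cubic. We construct $O(N^3)$ test cases that force a rule of linear length in every BKB on the same variables. With $N$-valued variables, $O(N^4)$ test cases force length exactly $N-1$. Conversely, every consistent set of $o(N^3)$ test cases is satisfied by some BKB with rules of length $o(N)$, and this would be false without cyclic dependencies.

Section 2 recalls the model and Section 3 states the results. Sections 4 and 5 present the lower and upper bounds. Sections 7 and 8 discuss related work and conclude, after Section 6 isolates the role of cycles. Proofs are in the Appendix.

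## 2. Background

We use the definitions of [7], written in terms of rules.

### 2.1. Rules and inferences

A *domain* consists of random variables $X_1,\dots,X_N$, each with finitely many values. An *I-node* is an instantiation $X=v$. A *state* is a set of I-nodes with at most one for each variable, and it is *complete* if it has exactly one for each. Two states are *mutually exclusive* if they give some variable different values, and *compatible* otherwise.

**Definition 2.1.** A BKB is a finite set of rules (S-nodes) $r$ of the form $\mathrm{Tail}(r)\Rightarrow\mathrm{Head}(r)$, with weights $w(r)\in[0,1]$, such that:

- (B1) every head is an I-node and every tail is a state;
- (B2) distinct rules with the same head have mutually exclusive tails;
- (B3) any set of rules with pairwise mutually exclusive heads and pairwise compatible tails has total weight at most 1.

The *length* of $r$ is $|\mathrm{Tail}(r)|$.

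A rule *applies* at a complete state $x$ if $x$ contains its head and tail. By (B2), at most one rule with head variable $u$ applies at $x$. We call it $r_u(x)$, and say that $u$ *reads* $v$ at $x$ if $v$ occurs in its tail.

The state $x$ is *well-represented*, that is, it is the state of a complete inference, exactly when every variable has an applicable rule and the reading relation at $x$ is acyclic. Its probability is then
$$P(x)=\prod_u w(r_u(x)).$$

### 2.2. Test cases

A *test case* $\langle e,X=v\rangle$ consists of a state $e$, the evidence, and an expected answer $X=v$. A *rival* of the test case is a complete state that contains its evidence but not its answer.

**Definition 2.2.** A BKB *satisfies* a test case if some well-represented complete state containing the evidence and the answer has strictly larger probability than every well-represented rival.

**Definition 2.3.** A set of test cases is *consistent* if it can be listed as $t_1,\dots,t_n$, with complete states $\theta_i$ containing the evidence and answer of $t_i$, so that $\theta_j$ is a rival of $t_i$ only if $j>i$.

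Such a listing is a topological order of an acyclic consistency graph in the sense of [7].

## 3. Rule length in BKB validation

**Definition 3.1.** For a consistent set $T$, let $\ell(T)$ be the least $k$ such that some BKB over the same domain satisfies $T$ and has only rules of length at most $k$. Let $\ell(N,n)$ be the maximum of $\ell(T)$ over all consistent sets of at most $n$ test cases, in domains with at most $N$ variables.

The domain is kept fixed, as in [7]. This restriction matters, since one new variable naming the states $\theta_i$ would allow rules of length 1. The construction of [7] gives $\ell(N,n)\le N-1$.

**Theorem 3.1.** *Let $N\ge4$ and $2\le q\le N$. There is a consistent set $T_{N,q}$ of at most $N^3/6+q^2N^2$ test cases, over $N$ variables with $q$ values each, such that*
$$\ell(T_{N,q})\ge\left(1-\frac1q\right)(N-1).$$
*In particular, $\ell(T_{N,N})=N-1$.*

The bound holds for every satisfying BKB. It therefore applies to every method of resolving thrashing over the given variables, including methods that delete rules.

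**Theorem 3.2.** *Every consistent set of $n\ge1$ test cases over $N$ variables is satisfied by a BKB over the same domain with at most $nN$ rules, each of length at most $100\,N^{2/3}n^{1/9}$.*

**Corollary 1.** *Let $n=n(N)$ and $N\to\infty$.*

- (a) *$\ell(N,n)=o(N)$ if and only if $n=o(N^3)$.*
- (b) *If $n\ge(1/6+\varepsilon)N^3$ for a fixed $\varepsilon>0$, then $\ell(N,n)=(1-o(1))N$.*
- (c) *If $N\ge4$ and $n\ge2N^4$, then $\ell(N,n)=N-1$.*

## 4. Test cases that force long rules

Identify complete states with vectors in $\mathbb Z_q^N$, and let $e_j$ be the unit vector of $X_j$. Write $[x,j]$ for the test case whose evidence is $x$ without its $j$th coordinate and whose answer is $X_j=x_j$. Put $\sigma_j=\min(j-1,q-1)$ for $j\ge2$. The set $T_{N,q}$ consists of:

- (T1) $[\gamma e_i+(\gamma+\sigma_j)e_j,\ j]$ for all $i<j$ and $\gamma\in\mathbb Z_q$;
- (T2) $[\alpha e_j,\ 1]$ for all $j\ge2$ and $\alpha\in\mathbb Z_q$;
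- (T3) $[x,j]$ for every $x$ that has exactly two nonzero coordinates or is a sum of three distinct unit vectors, where $j$ is the first zero coordinate of $x$.

**Lemma 4.1.** *The set $T_{N,q}$ is consistent and has at most $N^3/6+q^2N^2$ members. Every BKB satisfying it has the following properties.*

- (P1) *Every vector with at most two nonzero coordinates is well-represented.*
- (P2) *Every sum of three distinct unit vectors is well-represented.*
- (P3) *For distinct variables $u,v$, any two rows of the matrix $\big(P(\alpha e_u+\gamma e_v)\big)_{\alpha,\gamma}$ are linearly independent.*

Fix a BKB with these properties. Call a variable *terminal* if no variable reads it at the state $0$. A terminal variable may well be read at neighboring states, so it cannot simply take the place of the childless node of a Bayesian Network. We must choose the right one.

**Lemma 4.2.** *There is a terminal variable $s$ such that no other terminal variable $v$ reads $s$ at any state $\alpha e_s+\gamma e_v$.*

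Briefly, of any two terminal variables exactly one reads the other when its own value is nonzero. This defines a tournament. A directed triangle in it would violate (P2), so the tournament has a top element. This is the only place where cubically many test cases are used.

**Lemma 4.3.** *For this variable $s$ and any two distinct values $\alpha,\beta$, every other variable is read by $s$ at $\alpha e_s$ or at $\beta e_s$.*

The idea is that a variable missed by $s$ can interact with $s$ only by causing some variable to read $s$. For a suitably chosen missed variable, every way of doing so closes a cycle.

Theorem 3.1 follows. Each of the $N-1$ other variables occurs in at least $q-1$ of the tails of the $q$ rules $r_s(\alpha e_s)$. One of these rules therefore has length at least $(q-1)(N-1)/q$. For $q=N$ this exceeds $N-2$.

## 5. Short rules below the cubic threshold

Section 4 suggests how to avoid long rules: arrange the terminal variables in a tournament with no top element. With $o(N^3)$ test cases, we can find a small set of variables on which the resulting cycles do no harm.

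### 5.1. Reduction to sparse families

A *family* is a set of complete states over a nonempty set $V$ of variables. We work with logarithms of weights. Each rule carries a real *score*, and the *total* of a well-represented complete state is the sum of the scores of its rules.

**Definition 5.1.** A family $\Theta$ is *$k$-realizable* if, for every $f:\Theta\to\mathbb R$ and every real $L$, there is a set of scored rules of length at most $k$, satisfying (B1) and (B2), such that:

- every $\theta\in\Theta$ is well-represented and has total $f(\theta)$;
- every other well-represented complete state has total less than $L$.

**Lemma 5.1.**

- (a) *Every family over $V$ is $(|V|-1)$-realizable.*
- (b) *Let $|V|\ge2$ and $X\in V$. Suppose that, for each value $v$, the members of $\Theta$ with $X=v$ form a $k$-realizable family over $V\setminus\{X\}$. Then $\Theta$ is $(k+1)$-realizable.*
- (c) *Every family with $n\ge1$ members is $(n-1)$-realizable.*

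We call an application of (b) *branching on $X$*.

Suppose that we query the variables of an unknown state. The *candidates* are the members of a given family that agree with the answers so far. The *spread* of a variable is the number of candidates in which it does not take its most frequent value, with ties broken in a fixed way. A *greedy query* asks for a variable of largest spread, and does nothing if all spreads are zero.

**Lemma 5.2.** *Let $d,h\ge1$ be integers. Starting from fewer than $d^h$ candidates, $d$ greedy queries leave every spread below $d^{h-1}$. For $h=1$, at most one candidate remains.*

From now on, each variable has a distinguished value called $0$. The *support* of a state is its set of nonzero variables.

**Lemma 5.3.** *Let $|\Theta|\le n$, $|V|\ge d\ge2M$ and $d^3\ge12nM^2$, where $d$ and $M$ are positive integers. There are disjoint sets $Y,Q\subseteq V$, with $|Y|=M$ and $|Q|\le2d$, with the following property. If a member of $\Theta$ is zero on $Q$ and has at least two nonzero variables in $Y$, then its support has size exactly two.*

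### 5.2. The cyclic construction

Let $b,d\ge1$ be integers and put $M=b^2(2b+1)$. Throughout this subsection, $\Theta$ is a family over a disjoint union $U\cup Y$, with $|U|\le N$ and $|Y|=M$, such that:

- (S1) each variable of $U$ is nonzero in fewer than $d^2$ members;
- (S2) a member with at least two nonzero variables in $Y$ has support of size exactly two.

Write complete states as $(p,y)$, and call the part $p$ on $U$ the *prefix*. Let $\Pi$ be the family of nonzero prefixes of members of $\Theta$. Split $U$ into blocks $B_1,\dots,B_b$, possibly empty, of size at most $\lceil N/b\rceil$. A block is *active* at $p$ if $p$ is nonzero somewhere in it.

For $a,a'\in\{1,\dots,b\}$, define a procedure $E(a,a')$ on prefixes, with candidates taken from $\Pi$. Its first half reads $B_a$ and makes $d$ greedy queries. Its second half reads $B_{a'}$ and makes $d$ more greedy queries.

**Lemma 5.4.** *Put $p_0=0$. The members of $\Pi$ can be listed as $p_1,\dots,p_m$, with pairs $(a_i,a_i')$ and states $\mu_i\subseteq p_i$, so that for $1\le i\le m$:*

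- (a) *$B_{a_i}$ is the first active block of $p_i$;*
- (b) *$\mu_i\not\subseteq p_h$ for $0\le h<i$;*
- (c) *either $\mu_i$ is the set of I-nodes read on $p_i$ by the first half of $E(a_i,a_i')$, or it is the set read by the whole procedure and $p_i$ is the only candidate left.*

Each variable $X\in U$ receives the rules $\emptyset\Rightarrow X=v$, one for each value $v$.

Label the variables of $Y$ by the triples $(a,a',c)\in\{1,\dots,b\}^2\times\mathbb Z_{2b+1}$. Call $a$ the *team* and $c$ the *color*. Fix a map $g$ from the colors onto $\{1,\dots,b\}$, and a linear order on $Y$. Write $u\triangleright v$ if the color of $v$ minus that of $u$ lies in $\{1,\dots,b\}$ modulo $2b+1$, or if the colors agree and $u$ precedes $v$. This is a tournament on $Y$.

**Algorithm 1** (generating the rules with head $u=\alpha$, where $u=(a,a',c)$)

1. Run $E(a,a')$, and then read $B_{g(c)}$.
2. If $B_a$ is active, and either $B_{a'}$ is inactive or $a'>a$, read all variables of team $a'$ and color $c+1$.
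3. If $E(a,a')$ left exactly one candidate $p_i$, and $(a_i,a_i')=(a,a')$, read all variables of color $c+1$ except $(a,a',c+1)$.
4. If $\alpha\ne0$, read every $v$ with $u\triangleright v$. If one of these is nonzero, then abort if $B_a$ is active, and otherwise read all of $Y\setminus\{u\}$.

Each possible run that does not abort yields one rule, whose tail is the set of I-nodes read.

**Lemma 5.5.** *Under (S1) and (S2), the family $\Theta$ is $(3\lceil N/b\rceil+2d+M)$-realizable, using these rules.*

At a member of $\Theta$, no chain of reads can travel all the way around the colors, so there is no cycle. At an unwanted state, either a rule is missing, or a cycle forms, or some rule sees enough of the state to penalize it.

To prove Theorem 3.2, we branch on $d$ greedy queries and then on the set $Q$ of Lemma 5.3. The branch where $Q$ is zero is handled by Lemma 5.5. In every other branch, the bound on the size of the family drops by a factor of $d$, so three rounds suffice.

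## 6. The role of cycles

Cyclic dependencies can make the required rule length very sensitive to a single test case.

**Example 1.** Let $q=2$, and take indices cyclically. For each $j$, use the rule $\emptyset\Rightarrow X_j=1$ with weight $1/4$, and the rules $\{X_{j-1}=0\}\Rightarrow X_j=0$ and $\{X_{j-1}=1\}\Rightarrow X_j=0$ with weight $1/2$ each. Every complete state except $0$ is well-represented, and probability decreases with the number of ones. This BKB satisfies every member of $T_{N,2}$ except $[0,1]$. Adding that one test case raises the required length from at most 1 to at least $(N-1)/2$.

Cycles are also indispensable in Theorem 3.2. Call a BKB *acyclic* if its variables can be ordered so that, in every rule, the tail variables precede the head variable.

**Proposition 6.1.** *For $N\ge4$, there is a consistent set $T'$ of $O(N^2)$ test cases on $N$ binary variables such that $\ell(T')=O(N^{8/9})$, while every acyclic BKB on these variables that satisfies $T'$ has a rule of length at least $(N-1)/2$.*

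## 7. Related work

The closest work is that of Santos and Dinh [7], from which we take the notions of satisfaction and consistency and the aim of modifying structure as little as possible. We know of no published improvement of their length $N-1$, and no published lower bound on the rule length needed for validation.

Later work on correcting BKBs has concentrated on weights. Santos, Gu and Santos [8] use sensitivity analysis to find small parameter changes. Kwisthout and van der Gaag [4] study the complexity of parameter tuning for Bayesian Networks. Both take the structure as given, whereas Theorem 3.1 ranges over all structures. Yakaboski and Santos [10] learn a separate inference for each data instance and then fuse these inferences. Fusion introduces source variables, so it lies outside our setting.

For undirected models, Kahle [2] proved that a distribution supported on fewer than $2^k$ states lies in the closure of the model with all interactions of order $k$. Factors on $O(\log n)$ variables can therefore put any $n$ states above all others. Theorem 3.1 shows that BKBs have no comparable property. The childless-variable argument for Bayesian Networks is a standard consequence of their factorization [6]. Dependency graphs that are cyclic overall but acyclic in individual states also occur in contingent Bayesian networks [5].

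Three tools in Section 5 are borrowed ideas. Greedy queries are an instance of the maximum-degree method of Kleitman and Winston [3]. Lemma 5.3 uses the deletion method [1]. The list in Lemma 5.4 is a recursive teaching sequence in the sense of Zilles et al. [11]. The new ingredients are the argument of Section 4 and the cyclic construction of Algorithm 1.

## 8. Conclusion

When the variables are fixed and their value sets are unrestricted, the rule length $N-1$ of [7] is optimal, even for polynomially many test cases. Rules of linear length become unavoidable in the worst case exactly when the number of test cases reaches order $N^3$.

Some questions remain. For $n=\delta N^3$ with $\delta\le1$ and $n$ large, we place $\ell(N,n)/N$ only between $\Omega(\delta^{1/3})$ and $O(\delta^{1/9})$. For binary variables, we do not know whether polynomially many test cases can force substantially more than $N/2$. Finally, Theorem 3.2 is an existence result. It does not preserve the rules of a given BKB, and it does not control the sizes of the weights.

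## Appendix A

We use two facts about well-represented complete states $x$ and $y$.

- (L1) If $x$ and $y$ agree on $u$ and on all variables that $u$ reads at $x$, then $r_u(x)=r_u(y)$.
- (L2) If $x$ and $y$ differ only at $v\ne u$, then $u$ reads $v$ at $x$ if and only if it does so at $y$.

Fact (L1) holds because the applicable rule is unique. For (L2), if $u$ does not read $v$ at one of the two states, then (L1) gives it the same rule at the other.

### A.1. Proof of Lemma 4.1

The number of test cases is at most
$$q\binom N2+qN+(q-1)^2\binom N2+\binom N3\le q^2N^2+N^3/6.$$

Define a rank $\rho$ on complete states as follows.

- Put $\rho(0)=2$, and $\rho(\alpha e_1)=1$ for $\alpha\ne0$.
- For $j\ge2$, put $\rho(\sigma_je_j)=4j+3$, and $\rho(\alpha e_j)=4j+2$ for $\alpha\notin\{0,\sigma_j\}$.
- For $i<j$ and $\gamma,\delta\ne0$, put $\rho(\gamma e_i+\delta e_j)=4j+1$ if $\delta=\gamma+\sigma_j$, and $0$ otherwise.
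- If $x$ has $t\ge3$ nonzero coordinates, put $\rho(x)=-t$.

We check that in every test case $[x,j]$ the state $x$ outranks all rivals. In (T1) there are three cases.

- If $\gamma=0$, then $x$ has rank $4j+3$ and its rivals have rank at most $4j+2$.
- If $\gamma=-\sigma_j$, then $x=\gamma e_i$ has positive rank and its rivals have rank $0$.
- Otherwise $x$ has rank $4j+1$, and its rivals have rank $0$ or $\rho(\gamma e_i)\le4i+3$.

In (T2), we compare $2$ with $1$ when $\alpha=0$, and at least $4j+2$ with at most $4j+1$ otherwise. In (T3), each rival has one more nonzero coordinate and smaller rank. Listing the test cases $[x,j]$ by nonincreasing $\rho(x)$, with $x$ as the associated state, proves consistency.

A BKB satisfying $[x,j]$ must have $x$ well-represented. Thus (T2) and (T3) give (P1) and (P2), except for the states $\gamma e_1$ with $\gamma\ne0$. For these, use (T1) with $i=1$ and $\sigma_j=-\gamma$. Such a $j$ exists because $q\le N$.

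For (P3), fix $i<j$ and put $A(\gamma,\delta)=P(\gamma e_i+(\delta+\sigma_j)e_j)$. By (T1) and (P1), $A(\gamma,\gamma)>A(\gamma,\delta)\ge0$ whenever $\delta\ne\gamma$. Hence
$$A(\gamma,\gamma)A(\delta,\delta)>A(\gamma,\delta)A(\delta,\gamma).$$
Any two rows of $A$ are therefore independent, and so are any two columns. ∎

### A.2. Proof of Lemma 4.2

Terminal variables exist because the reading relation at $0$ is acyclic. Let $u,v$ be distinct terminal variables, and consider the states $\alpha e_u+\gamma e_v$. By (L1), every third variable uses the same rule at all of them.

By (L2), whether $u$ reads $v$ depends only on $\alpha$, and whether $v$ reads $u$ depends only on $\gamma$. If both reads occurred, they would occur at a common state, contrary to (P1). So one of the two variables, say $v$, never reads the other at these states. By (L1), its rule depends only on $\gamma$.

Suppose that $u$ does not read $v$ for some value $\alpha$. Then the rule of $u$ is constant along row $\alpha$ of the matrix in (P3), and that row is a scalar multiple of $\big(w(r_v(\gamma e_v))\big)_\gamma$. This happens for $\alpha=0$, since $v$ is terminal. By (P3), it happens for no other $\alpha$.

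Thus $u$ reads $v$ exactly when $\alpha\ne0$, while $v$ never reads $u$. Write $u\to v$ in this situation. We have defined a tournament on the terminal variables.

Suppose that $u\to v\to z\to u$. At $e_u$, the variable $u$ reads $v$ but not $z$. By (L1) it reads $v$ at $e_u+e_z$, and by (L2) it reads $v$ at $e_u+e_v+e_z$. By symmetry, $v$ reads $z$ and $z$ reads $u$ at this last state, contradicting (P2).

A tournament without directed triangles is transitive. Take $s$ with $s\to v$ for every other terminal variable $v$. ∎

### A.3. Proof of Lemma 4.3

Let $A$ be the set of variables that $s$ reads at $\alpha e_s$ or at $\beta e_s$. Let $Z$ be the complement of $A\cup\{s\}$, and suppose that it is nonempty. By acyclicity at $0$, some $z\in Z$ is read at $0$ by no member of $Z$.

Fix any value $\gamma$, and put $x=\alpha e_s+\gamma e_z$ and $x'=\beta e_s+\gamma e_z$. By (L1),
$$r_s(x)=r_s(\alpha e_s),\qquad r_s(x')=r_s(\beta e_s).\tag{1}$$
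So $s$ reads each member of $A$ at $x$ or at $x'$. By (L2), a variable reads $s$ at $x$ if and only if it does so at $x'$. We show that no variable does.

A member of $A$ cannot read $s$, since this would give a cycle of length two at $x$ or at $x'$.

A member of $Z\setminus\{z\}$ reads neither $s$ nor $z$ at $0$. By (L1) it keeps its rule, so it does not read $s$.

Suppose finally that $z$ reads $s$. By Lemma 4.2, $z$ is not terminal. Hence some $a\in A\cup\{s\}$ reads $z$ at $0$.

- If $a=s$, then (L2) shows that $s$ and $z$ read each other at $\gamma e_z$. This contradicts (P1).
- If $a\in A$, then $a$ does not read $s$ at $0$, because $s$ is terminal. By (L1), $a$ reads $z$ at $\alpha e_s$ and at $\beta e_s$. By (L2), it reads $z$ at both $x$ and $x'$. At one of these states, $s$ reads $a$, $a$ reads $z$, and $z$ reads $s$. This again contradicts (P1).

By (L1), every variable other than $s$ now has the same rule at $x$ and $x'$. Let $\lambda_\gamma$ be the product of the weights of these rules. By (1),
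$$P(x)=w(r_s(\alpha e_s))\,\lambda_\gamma,\qquad P(x')=w(r_s(\beta e_s))\,\lambda_\gamma.$$
Since $\gamma$ was arbitrary, rows $\alpha$ and $\beta$ of the matrix for $(s,z)$ are dependent. This contradicts (P3). ∎

### A.4. Proof of Lemma 5.1

(a) Order $V$. For each I-node of each $\theta\in\Theta$, take the rule with that I-node as head and all earlier I-nodes of $\theta$ as tail. Merge duplicates. Only members of $\Theta$ are well-represented complete states. Give the last rule of $\theta$ the score $f(\theta)$, and all other rules score $0$. The empty family needs no rules.

(b) For each value $v$, take rules for the corresponding subfamily and add $X=v$ to their tails. Add the rule $\emptyset\Rightarrow X=v$ with score $0$. Conditions (B1) and (B2), well-representedness and totals are all preserved.

(c) A single state is realized by rules with empty tails, and the case $|V|=1$ follows from (a). Otherwise, branch on a variable where two members differ and use induction on $n$. ∎

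### A.5. Proof of Lemma 5.2

The spread of $X$ is the minimum, over values $v$, of the number of candidates with $X\ne v$. So it cannot increase as candidates are removed, and querying $X$ removes at least that many candidates. If some final spread were at least $d^{h-1}$, each of the $d$ queries would have removed at least $d^{h-1}$ candidates. This is impossible. For $h=1$ all final spreads are zero, so no two candidates differ. ∎

### A.6. Proof of Lemma 5.3

Fix $W\subseteq V$ of size $d$, and choose $Y'\subseteq W$ of size $2M$ uniformly at random. Consider the members $\theta$ with $\operatorname{supp}(\theta)\cap W\subseteq Y'$. Say that such a member has *type 2* if this intersection has size two, and *type 3* if it has size at least three. Let $n_2$ and $n_3$ count the two types.

A fixed set of $t$ elements of $W$ lies in $Y'$ with probability at most $(2M/d)^t$. Hence
$$\mathbb E\left[\frac{n_2}{d}+\frac{n_3}{M}\right]\le\frac{4nM^2}{d^3}+\frac{8nM^2}{d^3}\le1.$$
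Fix a choice with $n_2\le d$ and $n_3\le M$.

Delete from $Y'$ one support variable of each type 3 member, and then further variables until exactly $M$ remain. These form $Y$. Let $Q$ consist of $W\setminus Y$, together with one support variable outside $W$ for each type 2 member that has one. Then $|Q|\le2d$.

Let $\theta$ be zero on $Q$, with at least two nonzero variables in $Y$. Then $\operatorname{supp}(\theta)\cap W\subseteq Y$, so $\theta$ has type 2 or 3. The deletions exclude type 3. The choice of $Q$ then excludes any support outside $W$. ∎

### A.7. Proof of Lemma 5.4

We build the list from its end. Let $\Pi'\ne\emptyset$ be the set of members not yet listed. It suffices to find one that meets (a) and (c), and whose state $\mu$ lies in no other member of $\Pi'$. Such a $\mu$ contains a nonzero I-node, so it does not lie in $p_0$ either.

Let $a$ be the least index of a block that is active at some member of $\Pi'$, and let $p$ be such a member. Run the first half of $E(a,\cdot)$ on $p$. Let $\mu$ be the set of I-nodes read, and $\Phi$ the set of remaining candidates. Every member of $\Phi\cap\Pi'$ has $B_a$ as its first active block. If $\Phi\cap\Pi'=\{p\}$, list $p$ with $\mu$ and the pair $(a,a)$.

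Otherwise, two members of $\Phi\cap\Pi'$ differ at some variable $X$. One of them, say $p'$, does not take the most frequent value of $X$ in $\Phi$. Let $B_{a'}$ be the block containing $X$, and run $E(a,a')$ on $p'$.

By (S1), fewer than $d^2$ candidates survive the reading of $B_a$. The first half ends with the candidates $\Phi$, so by Lemma 5.2 the spread of $X$ in $\Phi$ is less than $d$. Reading $B_{a'}$ therefore leaves fewer than $d$ candidates. By Lemma 5.2 again, the last greedy queries leave only $p'$. List $p'$ with the pair $(a,a')$ and the set of all I-nodes read. ∎

### A.8. Proof of Lemma 5.5

Two different runs for the same head diverge at a query with different answers, which gives (B2). Condition (B1) is clear. A run reads at most three blocks, $2d$ further variables of $U$, and fewer than $M$ variables of $Y$. This gives the length bound. Variables of $U$ read nothing, so every cycle lies in $Y$.

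**Claim 1.** *Every $(p,y)\in\Theta$ is well-represented.*

Suppose that $p=0$. No block is active, so nothing aborts and step 2 reads nothing. Step 3 reads nothing either, because a prefix $p_i$ with $a_i=a$ is nonzero on $B_a$ and cannot remain a candidate. Thus only nonzero variables read within $Y$, and by (S2) there are at most two of them. If there are two, say $u\triangleright v$, then $v$ finds no nonzero value in step 4 and does not read $u$. So there is no cycle.

Now suppose that $p=p_i$ with $i\ge1$. By (S2), $y$ has at most one nonzero variable. So nothing aborts, and step 4 only makes that variable $u$, if it exists, read the variables $v$ with $u\triangleright v$.

Consider a chain of reads made in steps 2 and 3. Since $p_i$ always remains a candidate, only the variables $(a_i,a_i',\cdot)$ can read in step 3. They do not read one another in that step. They are not read in step 2, because $B_{a_i}$ is the first active block. Hence only the first read of the chain can come from step 3.

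Along consecutive step 2 reads, the readers have active blocks with strictly increasing indices. The last variable read has a still larger index or an inactive block. All these teams are distinct, so there are at most $b-1$ such reads. The whole chain therefore has at most $b$ reads, and each raises the color by 1.

In particular, steps 2 and 3 alone create no cycle. A simple cycle would consist of one step 4 read, which raises the color by between $0$ and $b$, and a chain of between $1$ and $b$ other reads. The total increase lies between $1$ and $2b$, so it is nonzero modulo $2b+1$. This proves the claim.

**Claim 2.** *If $p\ne0$ and $y$ has at least two nonzero variables, then $(p,y)$ is not well-represented.*

Take nonzero variables $u\triangleright v$, and let $u$ have team $t$ and color $c$. If $B_t$ is active, then $u$ aborts. Otherwise $u$ reads all of $Y\setminus\{u\}$. In that case, choose an active block $B_a$. The variable $(a,t,c-1)$ reads $u$ in step 2, so it either aborts later or forms a cycle with $u$. This proves the claim.

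Put $\mu_0=\emptyset$. The *view* of a rule is its tail together with its head.

**Claim 3.** *Let $0\le i\le m$, and let $x=(p,y)$ be well-represented with $\mu_i\subseteq p$.*

- (a) *For each $X\in U$, some rule applying at $x$ has a view containing $\mu_i$ and the I-node of $X$ in $x$.*
- (b) *If $p=p_i$, some rule applying at $x$ has a view containing $\mu_i$ and all nonzero I-nodes of $y$.*

Let $i=0$. For (a), take the rule of $X$. For (b), any rule will do if $y=0$. If $y$ has one nonzero variable, take its rule. If $u\triangleright v$ are both nonzero, take the rule of $u$, which reads all of $Y\setminus\{u\}$.

Let $i\ge1$. Since $\mu_i\subseteq p$, the procedure $E(a_i,a_i')$ reads all of $\mu_i$ on $p$. So every variable $(a_i,a_i',c)$ has $\mu_i$ in its view. As $g$ is onto, one of them also reads the block of $X$. This gives (a), and also (b) when $y=0$.

By Claim 2, it remains to treat $p=p_i$ with exactly one nonzero variable $u\in Y$. Let $u$ have team $t$ and color $c$. There are two cases, according to Lemma 5.4(c).

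- Suppose that $\mu_i$ is read by the first half of the procedure. Then every variable of team $a_i$ has $\mu_i$ in its view. If $t=a_i$, take the rule of $u$. Otherwise $B_t$ is inactive or $t>a_i$, so $(a_i,t,c-1)$ reads $u$ in step 2.
- Suppose that $p_i$ is the only candidate left by $E(a_i,a_i')$. If $u=(a_i,a_i',c)$, take the rule of $u$. Otherwise $(a_i,a_i',c-1)$ reads $u$ in step 3.

This proves the claim.

**Choice of scores.** Fix $f$ and $L$. The *level* of a well-represented complete state is the largest $i$ for which it contains $\mu_i$. By Lemma 5.4(b), a state with prefix $p_i$ has level $i$. Start with all scores zero, and treat the levels $i=0,\dots,m$ in order. At level $i$ we change only rules whose views contain $\mu_i$, so states of lower level are unaffected.

First treat the well-represented states $(p_i,y)$, in order of nondecreasing support size of $y$. For each, adjust the score of the rule from Claim 3(b). Make the total $f(p_i,y)$ if the state belongs to $\Theta$, and $L-1$ otherwise. If this rule also applied at an earlier state $(p_i,y')$, then $y'$ would contain all nonzero I-nodes of $y$ and have no larger support. This would force $y'=y$. So earlier totals are preserved.

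Next treat each state of level $i$ whose prefix differs from $p_i$. Such a state is not in $\Theta$. Apply Claim 3(a) to a variable where its prefix differs from $p_i$, and lower the score of the resulting rule until the total is below $L$. This rule applies at no state with prefix $p_i$, and the change raises no total.

At the end, all totals meet Definition 5.1. Together with Claim 1, this proves the lemma. ∎

### A.9. Proof of Theorem 3.2

Put $\kappa=N^{2/3}n^{1/9}\ge1$. We first show that every family of at most $n$ states over $N$ variables is $100\kappa$-realizable.

If $n\ge N^3$, then $N\le\kappa$ and Lemma 5.1(a) applies. If $n\le N^{3/4}$, then $n\le\kappa$ and Lemma 5.1(c) applies. Otherwise put
$$b=\lfloor N/\kappa\rfloor\ge1,\qquad M=b^2(2b+1),\qquad d=\lceil6\kappa\rceil.$$
Then $N/b\le2\kappa$ and $b^3\le Nn^{-1/3}\le\kappa$. Consequently $M\le3\kappa$, $d\ge2M$, and
$$n<12nM^2\le108\,nb^6\le108\,\kappa^3\le d^3.$$
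Also $k_0:=3\lceil N/b\rceil+2d+M\le26\kappa$.

We prove the following by induction on $h=0,1,2,3$: *a family over at most $N$ variables, with at most $n$ members and fewer than $d^h$ members, is $(k_0+3dh)$-realizable.*

For $h=0$ the family is empty. Let $h\ge1$. If there are at most $3d+M$ variables, use Lemma 5.1(a). Otherwise branch on $d$ greedy queries. In each nonempty branch, name the most frequent value of each remaining variable $0$. By Lemma 5.2, each variable is nonzero in fewer than $d^{h-1}\le d^2$ members.

More than $2d+M$ variables remain, so Lemma 5.3 supplies $Y$ and $Q$. Branch on the variables of $Q$. If one of them is nonzero, fewer than $d^{h-1}$ members remain and the induction hypothesis applies. If all are zero, then (S1) and (S2) hold, and Lemma 5.5 gives $k_0$-realizability. We branched on at most $3d$ variables, so the induction is complete. The case $h=3$ gives length at most $k_0+9d\le89\kappa$.

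Now take $t_1,\dots,t_n$ and $\theta_1,\dots,\theta_n$ as in Definition 2.3. Let $\Theta=\{\theta_1,\dots,\theta_n\}$, and apply realizability with
$$f(\theta)=-\min\{i:\theta_i=\theta\},\qquad L=-n.$$
The total of $\theta_i$ is at least $-i$. A rival of $t_i$ in $\Theta$ occurs only at indices greater than $i$, so its total is less than $-i$. Every other well-represented rival has total less than $-n$.

Delete the rules that apply at no member of $\Theta$. At most $nN$ rules remain. Members of $\Theta$ are unaffected, and every other state keeps its total or ceases to be well-represented.

Finally put $w(r)=\eta\exp(\operatorname{score}(r))$, with $\eta>0$ so small that all the weights together sum to at most 1. Then (B3) holds. Every complete inference has exactly $N$ rules, so probabilities are ordered as totals are. The resulting BKB satisfies every $t_i$. ∎

### A.10. Proof of Corollary 1

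Theorem 3.2 gives $\ell(N,n)/N\le100(n/N^3)^{1/9}$, which proves one direction of (a). For the other, suppose that $n\ge\delta N^3$ for infinitely many $N$, where $0<\delta\le1$. Put $N'=\lfloor\delta^{1/3}N\rfloor$. For large such $N$, the set $T_{N',2}$ has at most $n$ members, so $\ell(N,n)\ge(N'-1)/2$.

Parts (b) and (c) follow from Theorem 3.1 with $q=\lfloor N^{1/3}\rfloor$ and $q=N$, respectively. ∎

### A.11. Proof of Proposition 6.1

Obtain $T'$ from $T_{N,2}$ by removing the test cases $[x,j]$ in which $x$ has three nonzero coordinates. Then $T'$ is consistent and has $O(N^2)$ members, so Theorem 3.2 gives $\ell(T')=O(N^{8/9})$.

The proofs of (P1) and (P3) use only test cases in $T'$. In an acyclic BKB satisfying $T'$, the last variable $s$ occurs in no tail. If some $z\ne s$ were read by $s$ at neither $0$ nor $e_s$, then (L1) would make the two rows of the matrix for $(s,z)$ dependent. So the tails of $r_s(0)$ and $r_s(e_s)$ together cover all the other $N-1$ variables. ∎
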